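# The Group-Tracking Power of Softmax Transformers at Inverse-Polynomial Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers can evaluate polynomial inequalities between letter counts. We ask how much further causal masking takes them, and answer this for word problems of groups, the standard model of state tracking. We consider transformers of fixed size with exact real arithmetic and any length-independent positional encoding of subpolynomial magnitude. Our main result is that such a transformer with $L$ layers can recognize the word problem of a finitely generated group (with an identity letter) with margin $\Omega(n^{-\alpha})$ if and only if the group is torsion-free, nilpotent of class at most $\alpha$, and of derived length at most $L$. The construction of optimal depth uses gated feed-forward networks. Thus depth and precision correspond to two classical invariants, and neither resource can replace the other. At inverse-polynomial margin, a polynomially long chain of thought gives exactly the nilpotent groups, and removing the mask gives exactly the abelian groups. No complexity-theoretic assumptions are used.

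## 1 Introduction

Sälzer et al. (2026) proved that softmax transformers capture every *semialgebraic counting property*, that is, every Boolean combination of polynomial inequalities between letter counts. Their transformers are unmasked, and the properties ignore the order of letters. Language models use causal masking, which allows them to count events that depend on earlier counts.

For example, read a word over $\{\mathtt N,\mathtt S,\mathtt E,\mathtt W\}$ as a walk on the grid. Whether the walk is closed is a counting property, namely the word problem of $\mathbb Z^2$. Whether it is closed *and encloses signed area zero* depends on how often $\mathtt E$ comes before $\mathtt N$, and on similar counts of pairs. This is the word problem of the Heisenberg group.

Word problems are the usual test of *state tracking* (Liu et al., 2023; Merrill et al., 2024). Transformers whose parameters grow with the input length can track all finite solvable groups (Liu et al., 2023). At logarithmic precision they cannot track the other finite groups unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill & Sabharwal, 2023). In contrast, the counting language C-RASP tracks $\mathbb Z$ but no nontrivial finite group (Huang et al., 2025; Yang et al., 2026). None of these results settles the matter for a single transformer with enough precision to count nonlinearly.

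**Research Question.** *Which groups can a causal softmax transformer track? How many layers and how much precision does each one need?*

Throughout, a *transformer* is a causally masked softmax transformer of fixed size. Its positional encoding is arbitrary, except that it does not depend on the input length and has norm at most $i^{o(1)}$ at position $i$. This covers absent, sinusoidal and rotary encodings, and logarithmic scaling of attention logits. We measure precision by the *margin*, the distance of the output from the decision threshold. The alphabet of a word problem always contains an identity letter.

**Theorem 1.1.** *Let $G$ be a finitely generated group, $L\ge1$ an integer and $\alpha\ge1$ a real number. The following are equivalent.*

1. *A transformer with $L$ layers recognizes the word problem of $G$ with margin $\Omega(n^{-\alpha})$.*
2. *$G$ is torsion-free, nilpotent of class at most $\alpha$, and of derived length at most $L$.*

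The implication (1)⇒(2) allows real weights, any number of heads, ReLU, GELU, gating, and layer normalization with positive regularizer. The converse uses ReLU, multiplicative gating, and the encoding $(1/i,\log i)$. If the number of layers is left free, ReLU networks and one head per layer suffice.

Theorem 1.1 says that counting accounts for all the group tracking of these transformers. Whenever the margin is $\Omega(n^{-\alpha})$, the group element is determined by the numbers of occurrences of subsequences of length at most $\alpha$ (Section 3). Many simple groups are excluded at every depth. They include $S_3$, the group $\mathbb Z^2\rtimes\mathbb Z/4$ of a walker who steps and turns, and the Klein bottle group, which is torsion-free and has $\mathbb Z^2$ as a subgroup of index two. A chain of thought does not help with any of these three.

**Theorem 1.2.** *The word problem of a finitely generated group $G$ is decided by a transformer with a polynomially long chain of thought, generated with inverse-polynomial margin, if and only if $G$ is nilpotent.*

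Without the mask, only counting properties remain, even though positional encodings are available.

**Theorem 1.3.** *The word problem of a finitely generated group $G$ is recognized with inverse-polynomial margin by an unmasked transformer (with subpolynomial encoding) if and only if $G$ is abelian.*

**Organization.** Section 2 fixes the model. Section 3 gives the constructions, and Section 4 proves the matching lower bounds, which are the main work. Section 5 derives hierarchies, treats polynomial C-RASP, and proves Theorems 1.2 and 1.3. Section 6 discusses earlier work.

## 2 Framework: Transformers and Word Problems

**Group theory primer.** The lower central series of $G$ is $\gamma_1(G)=G$, $\gamma_{k+1}(G)=[\gamma_k(G),G]$. The derived series is $G^{(0)}=G$, $G^{(\ell+1)}=[G^{(\ell)},G^{(\ell)}]$. The group is *nilpotent of class at most $c$* if $\gamma_{c+1}(G)=1$, and has *derived length at most $L$* if $G^{(L)}=1$. We use the same notation for Lie algebras. A group is *torsion-free* if only its identity has finite order. For example, the group $\mathrm{UT}_d(\mathbb Z)$ of upper unitriangular integer matrices is torsion-free, of class $d-1$ and derived length $\lceil\log_2d\rceil$.

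### 2.1 Transformers

**Networks.** A *smooth gate* is a $C^\infty$ function $\mathbb R^k\to\mathbb R$ whose partial derivatives of every order, including order zero, grow at most polynomially. Examples are affine maps, products, GELU, SiLU, and the coordinates of layer normalization with positive regularizer. A *network* is a finite acyclic circuit of smooth gates and ReLU gates. A *ReLU network* has only affine and ReLU gates. A *gated ReLU network* may also have product gates.

**Layers.** A transformer over a finite alphabet $\Gamma$ has an embedding $E\colon\Gamma\times\mathbb N\to\mathbb R^d$ with $\|E(a,i)\|=O(i^\delta)$ for every $\delta>0$. On input $w$, its vectors of *level* $0$ are $y_i^0=E(w_i,i)$. For $0\le\ell<L$, layer $\ell+1$ has a network $\mathcal N_{\ell+1}$ and finitely many heads, each given by affine maps $Q,K,V$. A head returns
$$
\frac{\sum_{j\le i}\exp\langle Qy_i^\ell,Ky_j^\ell\rangle\,Vy_j^\ell}{\sum_{j\le i}\exp\langle Qy_i^\ell,Ky_j^\ell\rangle}
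$$
at position $i$. The network $\mathcal N_{\ell+1}$ maps $y_i^\ell$ and the outputs of the heads to $y_i^{\ell+1}\in\mathbb R^d$. We write $\mathrm{out}(w)=y^L_{|w|}$. In an *unmasked* transformer, the sums range over all positions.

**Acceptance.** Let $\dashv$ be an end marker. The *score* of $w$ is the first coordinate of $\mathrm{out}(w{\dashv})$. A language is *recognized with margin $\Omega(n^{-\alpha})$* if, for some $\eta>0$, members have score at least $\eta(|w|+1)^{-\alpha}$ and nonmembers have score at most $-\eta(|w|+1)^{-\alpha}$. The margin is *inverse-polynomial* if this holds for some $\alpha$.

For a *chain of thought*, the first $|\Gamma|$ output coordinates are indexed by letters. Starting from $w{\dashv}$, the transformer repeatedly appends the letter with the largest coordinate, until it appends $\mathtt{yes}$ or $\mathtt{no}$. In Theorem 1.2, the number of steps is at most $p(|w|)$ and the winner always leads by at least $1/p(|w|)$, for some polynomial $p$.

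**Remark.** Rotating queries and keys, normalizing them, or multiplying queries by $\log i$ can be done in the preceding network, or in $E$ for the first layer. These variants are therefore covered without extra layers. Hard attention and position biases of linear size are not covered. All our constructions have the additive form $E(a,i)=\iota(a)+p(i)$, with $\iota$ one-hot.

### 2.2 Word problems

Fix a finite generating set $\Sigma\subseteq G$ that is closed under inverses and contains the identity, written $\mathtt e$. Let $\pi\colon\Sigma^*\to G$ evaluate words. The *word problem* is $\mathrm{WP}(G)=\pi^{-1}(1)$. Our results hold for every such $\Sigma$. The language $\mathrm{WP}(\mathbb Z/2)$ is PARITY. The language $\mathrm{WP}(G)$ is a counting property, meaning that it is closed under permuting letters, exactly when $G$ is abelian.

## 3 Capturing Torsion-Free Nilpotent Groups

We prove (2)⇒(1) of Theorem 1.1. The basic gadget computes exact prefix sums. Logits proportional to $\log j$, combined with formulas for power sums, were also used by Kozachinskiy et al. (2026).

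**Lemma 3.1.** *Let $k\ge0$ be an integer, and suppose that each position $j$ holds $1/j$, $\log j$ and $v_j/j^k$. One head followed by a gated ReLU network computes $\big(\sum_{j\le i}v_j\big)/i^{k+1}$ at each position $i$.*

*Proof.* With logits $k\log j$, the head returns $\sum_{j\le i}v_j\big/\sum_{j\le i}j^k$. The network multiplies this by $i^{-k-1}\sum_{j\le i}j^k$, which is a polynomial in $1/i$. ∎

**Proposition 3.2.** *Let $G$ be finitely generated, torsion-free, nilpotent of class at most $c$, and of derived length at most $L$, where $c,L\ge1$. Then $\mathrm{WP}(G)$ is recognized with margin $\Omega(n^{-c})$ by an $L$-layer transformer with gated ReLU networks and positional encoding $(1/i,\log i)$.*

*Proof.* We use Mal'cev's theorem (Raghunathan, 1972, Chapter II). There is a finite-dimensional real nilpotent Lie algebra $\mathfrak g$, with the same class and derived length as $G$, such that $G$ is a discrete subgroup of $(\mathfrak g,*)$. Here $x*y=x+y+\frac12[x,y]+\cdots$ is the Baker–Campbell–Hausdorff product. Its identity is $0$, and the inverse of $x$ is $-x$.

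**Step I: Coordinates.** Any two chains of subspaces have a common adapted basis. Choose one for the lower central and derived series of $\mathfrak g$. The *weight* of a coordinate is the largest $\nu$ such that its basis vector lies in $\gamma_\nu(\mathfrak g)$, so $1\le\nu\le c$.

Call a polynomial map *filtered* if every output coordinate of weight $\nu$ has weighted degree at most $\nu$. The product $*$ is filtered because $[\gamma_i(\mathfrak g),\gamma_j(\mathfrak g)]\subseteq\gamma_{i+j}(\mathfrak g)$. So is the coordinate projection $\mathrm{pr}_\ell$ with kernel $\mathfrak g^{(\ell)}$, and so are compositions of filtered maps.

Position $i$ *stores* $x\in\mathfrak g$ if it holds each coordinate of weight $\nu$ divided by $i^\nu$. Using $1/i$, a gated network can apply any filtered map to stored elements and store the result.

**Step II: One layer for each derived quotient.** Let $a_i\in\mathfrak g$ be the $i$-th letter, with $\dashv$ read as $0$, and put $x_i=a_1*\cdots*a_i$. We arrange that after $\ell$ layers, position $i$ stores $s_i=\mathrm{pr}_\ell\,x_i$. For $\ell=0$ this element is $0$. Consider the filtered map
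$$
\beta(s,a)=\mathrm{pr}_\ell\big(s*(-a)\big)*a*(-\mathrm{pr}_\ell\,s).
$$
Then $\beta_i:=\beta(s_i,a_i)=s_{i-1}*a_i*(-s_i)$ lies in $\mathfrak g^{(\ell)}$, and $x_i=\beta_1*\cdots*\beta_i*s_i$. On $\mathfrak g^{(\ell)}$, the product agrees with addition modulo $\mathfrak g^{(\ell+1)}$. Hence
$$
\mathrm{pr}_{\ell+1}\,x_i=\mathrm{pr}_{\ell+1}\Big(\Big(\sum_{j\le i}\mathrm{pr}_{\ell+1}\,\beta_j\Big)*s_i\Big).\tag{1}
$$

Since $\beta(s,0)=0$, a coordinate of $\beta$ of weight $\nu$ has weighted degree at most $\nu-1$ in $s$. The network of layer $\ell$ can therefore compute that coordinate of $\beta_j$ divided by $j^{\nu-1}$. For $\ell=0$ no network is needed, because $\mathrm{pr}_1\beta_j=\mathrm{pr}_1a_j$ involves only coordinates of weight one. By Lemma 3.1, with one head for each weight, layer $\ell+1$ stores the sum in (1). Its network then evaluates (1).

**Step III: The score.** After $L$ layers, position $i$ stores $x_i$. By discreteness, there is $\eta>0$ with $\|x\|_1\ge2\eta$ for all nonidentity $x\in G$. The last network outputs $(\eta-\|x_i\|_1)/i^c$. ∎

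Gating is used only to reach the optimal depth.

**Proposition 3.3.** *For $G$ as above, $\mathrm{WP}(G)$ is recognized with margin $\Omega(n^{-c})$ by a transformer with $c$ layers, one head per layer, ReLU networks, and a positional encoding of norm $O(1+\log i)$.*

*Proof.* Let $I$ be the augmentation ideal of $\mathbb Q[G]$. By a theorem of Jennings (1955), $G$ embeds in the units of the finite-dimensional algebra $\mathbb Q[G]/I^{c+1}$. For $a\in\Sigma$, put $X_a=1-a^{-1}$, so that $a=\sum_{k\le c}X_a^k$ in this algebra. For $v=v_1\cdots v_k$, let $C_v(i)$ count the tuples $j_1\le\cdots\le j_k\le i$ such that position $j_r$ carries $v_r$ for all $r$. Multiplying out gives
$$
\pi(w_1\cdots w_i)=1+\sum_{1\le|v|\le c}C_v(i)\,X_{v_1}\cdots X_{v_{|v|}}.\tag{2}
$$
So $\pi(w)=1$ if and only if finitely many integer linear forms $\lambda_1,\lambda_2,\dots$ in these counts vanish.

Let the positional encoding give position $1$ an additional label $\#$. Let it also supply $\log b_k(i)$ for $k<c$, where $b_k(i)=\binom{i+k-1}{k}$. Layer $k$ computes $C_v(i)/b_k(i)\in[0,1]$ for all $v\in(\Sigma\cup\{\#\})^k$. It does so using
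$$
C_{va}(i)=\sum_{j\le i}[j\text{ carries }a]\,C_v(j),\qquad b_{k+1}(i)=\sum_{j\le i}b_k(j).
$$
Thus layer $k+1$ takes logits $\log b_k(j)$ and values $[j\text{ carries }a]\cdot C_v(j)/b_k(j)$. As in Sälzer et al. (2026), the product of a bit $p$ and a number $q\in[0,1]$ is $\mathrm{ReLU}(p+q-1)$. In the first layer the values are the bits themselves.

Prefixing $v$ with copies of $\#$ does not change $C_v$, and $C_{\#^c}=1$. So the last network can output $(\frac12-\sum_r|\lambda_r|)/b_c(i)$. ∎

Each $C_v$ is a linear combination of ordinary subsequence counts of length at most $|v|$. Hence (2) and Theorem 1.1 give the claim about subsequences made in the introduction.

## 4 Characterizing the Trackable Groups

We prove the lower bound under a weaker hypothesis, which also covers chains of thought. A transformer *$\alpha$-separates* $G$ if there are $C',\eta>0$ with the following property. Whenever $u,u'\in\Sigma^m$, $m\ge2$ and $\pi(u)\ne\pi(u')$, some $z\in\Gamma^+$ with $|z|\le m^{C'}$ satisfies
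$$
\|\mathrm{out}(uz)-\mathrm{out}(u'z)\|\ge\eta m^{-\alpha}.
$$
A transformer that recognizes $\mathrm{WP}(G)$ with margin $\Omega(n^{-\alpha})$ has this property: take $z=\bar u{\dashv}$, where $\bar u$ is the formal inverse of $u$. The next two propositions therefore complete Theorem 1.1.

**Proposition 4.1.** *If an $L$-layer transformer $\alpha$-separates $G$, with $\alpha\ge 0$, then $G^{(L)}=1$ and $\gamma_k(G)=1$ for every integer $k>\alpha$.*

**Proposition 4.2.** *If a transformer recognizes $\mathrm{WP}(G)$ with inverse-polynomial margin, then $G$ is torsion-free.*

**Overall idea.** We compress the key–value cache into a state of $n^{o(1)}$ bits, on which each letter acts bijectively. On a random input, there is then a position whose letter hardly affects the distribution of the state. At that position, consider the move "read $a$, then undo reading $\mathtt e$". It almost preserves the distribution and multiplies the tracked element by $a$. So we can compose such moves without ever advancing the position, which removes the positional encoding from the problem.

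Each move changes the cache by a relative amount of about $1/n$. If the moves were smooth, their $k$-fold commutators would change it by about $n^{-k}$, which is too little to be noticed when $k>\alpha$. ReLU gates are not smooth, but we show that the moves almost never switch them.

**Conventions.** Fix a transformer $T$ and a large constant $C$, and let $n\to\infty$. All words have length at most $n^C$. We write $a\lesssim b$ for $|a|\le n^{o(1)}b$. The factor $n^{o(1)}$ may depend on fixed data, such as $T$, an element of a free group or the order of a derivative. It never depends on the input word, the state, or the pattern introduced in Step III. "With high probability" means with probability $1-o(1)$.

### Step I: A small reversible state

Heads take convex combinations, and gates grow polynomially. So there is $B\lesssim1$ such that all vectors of $T$ have norm at most $B-2$. Let $Y$ be the ball of radius $B$. Choose $\Lambda$ with $(\log n)^2\le\Lambda\lesssim1$ that bounds $|\langle Qy,Kz\rangle|$ for all heads and all $y,z\in Y$. Put $\rho=2^{-\lceil\Lambda\rceil}$, which is eventually smaller than every fixed power of $1/n$.

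Let $P$ be the Taylor polynomial of $\exp$ of degree $D=\lceil20\Lambda\rceil$. For fixed $k\ge0$ and large $n$, the derivative $P^{(k)}$ is a Taylor polynomial of degree at least $10\Lambda$. Its error on $[-\Lambda,\Lambda]$ is at most $e^\Lambda(e/10)^{10\Lambda}$. Therefore
$$
|P^{(k)}(\lambda)e^{-\lambda}-1|\le\rho\qquad(|\lambda|\le\Lambda).\tag{3}
$$

For each head put $\kappa(y,z)=P(\langle Qy,Kz\rangle)$. Let $\mu(z)\in\mathbb R^{d'}$ list all monomials in $z$ of degree at most $D+1$, so $d'\le(D+2)^d\lesssim1$. Expanding in $z$ gives maps $Z$ and $U$, linear in the first argument and polynomial in the second, with
$$
Z(\mu(z),y)=\kappa(y,z),\qquad U(\mu(z),y)=\kappa(y,z)\,Vz.
$$

A *state* is any tuple $S=(S^0,\dots,S^{L-1})\in(\mathbb R^{d'})^L$. The *run* of a word $v$ from $S$, at positions $p+1,\dots,p+|v|$, consists of vectors $y_r^\ell$ for $1\le r\le|v|$. They are computed as in $T$, starting from $E(v_r,p+r)$, with two changes.

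- Each head of layer $\ell+1$ returns $U(S',y_r^\ell)/Z(S',y_r^\ell)$, where $S'=S^\ell+\sum_{j\le r}\mu(y_j^\ell)$. It returns $0$ if the denominator vanishes.
- Each vector $y_r^\ell$ is rounded to the grid $\rho\mathbb Z^d$ as soon as it is computed.

Define
$$
\Phi_v(S)=\Big(\sum_r\mu(y_r^\ell)\Big)_{\ell<L},\qquad A_v(S)=S+\Phi_v(S).
$$
The starting position will be clear from context. The *state of a word* $u$ is $S(u)=A_u(0)$, with $p=0$. The run of $v$ from $S(u)$, with $p=|u|$, is the final part of the run of $uv$ from $0$.

Component $\ell$ of $\Phi_v(S)$ depends only on $S^0,\dots,S^{\ell-1}$. Call any map $\mathrm{id}+\Phi$ with this property *triangular*. Triangular maps can be inverted component by component, and they form a group. This group has derived length at most $L$. Indeed, on the subgroup where the components of $\Phi$ below $\ell$ vanish, component $\ell$ defines a homomorphism to an abelian group of functions, and its kernel is the next such subgroup.

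For the state $x$ of a nonempty word, define the seminorm
$$
\|\Delta\|_x=\sup\frac{|Z(\Delta^\ell,y)|+\|U(\Delta^\ell,y)\|}{Z(x^\ell,y)}.
$$
The supremum ranges over $\ell<L$, the heads of layer $\ell+1$, and $y\in Y$.

We use three elementary perturbation bounds, valid for $\theta\le n^{-1/3}$.

- **(P1)** Gates are $n^{o(1)}$-Lipschitz on arguments of size $n^{o(1)}$.
- **(P2)** Moving $y,z$ within $Y$ by $\lesssim\theta$ changes $\kappa(y,z)$ by a relative amount $\lesssim\theta$. This follows from (3).
- **(P3)** Suppose $0<\sum|c_j|\le2\sum c_j$ and $\|v_j\|\lesssim1$. If each $c_j$ changes by a relative amount $\lesssim\theta$ and each $v_j$ moves by $\lesssim\theta$, then $\sum c_jv_j/\sum c_j$ moves by $\lesssim\theta$, whatever the number of terms.

**Lemma 4.3.**

(a) *The vectors in the run of a word from $0$ differ from those of $T$ by $\lesssim\rho$. In particular, they have norm at most $B-1$.*

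(b) *If $|u|=|u'|\ge1$ and $\|S(u')-S(u)\|_{S(u)}\le\delta\le n^{-1/2}$, then $\|\mathrm{out}(uz)-\mathrm{out}(u'z)\|\lesssim\delta+\rho$ for all nonempty $z$ with $|uz|\le n^C$.*

*Proof.* Part (a) follows by induction on the level, from (3) and (P1)–(P3).

For (b), compare the runs of $z$ from $S(u)$ and from $S(u')$. They agree at level $0$. Suppose they agree up to $\lesssim\delta+\rho$ at level $\ell$. In a head of the second run, first replace $S(u')$ by $S(u)$. Both the numerator and the denominator change by at most $\delta$ times the new denominator, so the quotient moves by $\lesssim\delta$. Then replace the level-$\ell$ vectors by those of the first run, using (P2) and (P3). By (P1), the runs agree up to $\lesssim\delta+\rho$ at level $\ell+1$. Finally apply (a). ∎

### Step II: A position that leaves almost no trace

Fix a finite set $W\subseteq\Sigma^s$ of *blocks* that contains $o=\mathtt e^s$. Let $\mathbf v_1,\dots,\mathbf v_n$ be independent uniform blocks, and put $X_t=S(\mathbf v_1\cdots\mathbf v_t)$.

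A possible value $x$ of $X_{t-1}$ is *$\varepsilon$-diffuse* if
$$
\kappa(y,z)\le\varepsilon\,Z(x^\ell,y)\tag{4}
$$
for all $\ell<L$, all heads of layer $\ell+1$, all $y\in Y$, and all level-$\ell$ vectors $z$ in the runs of blocks from $x$. So no query gives much weight to the next block.

**Lemma 4.4.** *There are $\varepsilon\lesssim1/n$ and $t\in(n/2,n]$ such that $X=X_{t-1}$ is $\varepsilon$-diffuse with high probability, and $A_v(X)$ and $A_o(X)$ have total variation distance $o(1)$ for every $v\in W$.*

*Proof.* Each of the $Ld'$ coordinates of $X_n$ is an integer multiple of $\rho^{D+1}$, of absolute value at most $snB^{D+1}$. So its entropy satisfies $H(X_n)\lesssim1$. Blocks act bijectively and $\mathbf v_t$ is independent of $X_{t-1}$, so $H(X_t\mid\mathbf v_t)=H(X_{t-1})$. The mutual informations therefore telescope:
$$
\sum_{t\le n}I(X_t;\mathbf v_t)=H(X_n)\lesssim1.
$$

Partition $Y$ into $N\lesssim1$ cells of diameter at most $1/B$. If $z,z'$ share a cell, then $\kappa(y,z)=O(\kappa(y,z'))$ for all $y\in Y$. Put $R=n/(N\log n)$. Call block $t$ *rare* if, for some $\ell<L$, one of its level-$\ell$ vectors lies in a cell that contains fewer than $R$ level-$\ell$ vectors of earlier blocks. Each pair of a level and a cell accounts for at most $R+1$ rare blocks. So every input has at most $LN(R+1)=o(n)$ rare blocks.

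Consequently, some $t\in(n/2,n]$ has both $I(X_t;\mathbf v_t)=o(1)$ and $\Pr[\text{block }t\text{ is rare}]=o(1)$. By Pinsker's inequality, each $A_v(X)$ is within $o(1)$ of $X_t$ in total variation. The vectors of a block that is not rare satisfy (4) with some $\varepsilon=O(1/R)\lesssim1/n$. If $X$ is not $\varepsilon$-diffuse, then at least one of the $|W|$ choices of $\mathbf v_t$ makes block $t$ rare. So this event has probability $o(1)$. ∎

Fix these $\varepsilon,t,X$, and say *diffuse* for $\varepsilon$-diffuse. From now on, all runs of blocks and of $\dashv$ start at position $s(t-1)+1$. Let $F$ be the free group on $W$. It acts on states from the right by
$$
S\cdot v=A_o^{-1}(A_v(S)).
$$
Bijections preserve total variation distance. Lemma 4.4 and the triangle inequality therefore give
$$
d_{\mathrm{TV}}(X\cdot g,\;X)=o(1)\qquad\text{for every fixed }g\in F.\tag{5}
$$

### Step III: Smoothing the action

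Consider the runs of the words in $W\cup\{\dashv\}$. They contain a bounded number of occurrences of ReLU gates, which we treat as distinct gates. A *signal* is the input of one of these gates, or the score, which is the first coordinate of the last vector in the run of $\dashv$. Each signal $\varphi$ is a function $\varphi(S)$ of the starting state. Order the signals by layer, and topologically within a layer, with the score last.

A *pattern* assigns to each ReLU gate either the identity function or the zero function. It *$\theta$-fits* a gate with input $\varphi$ *at $S$* if the assigned function differs from ReLU by at most $\theta$ at the point $\varphi(S)$. So the identity fits when $\varphi(S)\ge-\theta$, and zero fits when $\varphi(S)\le\theta$.

Given a pattern, a *smoothed run* omits the rounding and replaces each ReLU by its assigned function. Write $\tilde\Phi_v$ and $\tilde\varphi$ for the resulting maps. For $\tau\in\mathbb R$, the maps $\mathrm{id}+\tau\tilde\Phi_v$ are triangular. Using them in place of the $A_v$ defines an action $S\cdot_\tau g$ of $F$, which is trivial at $\tau=0$.

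Call a function of $\tau\in[0,1]$ *slow* if it is smooth and its $k$-th derivative is $\lesssim n^{-k}$ for every fixed $k\ge0$. By the chain rule, slowness is preserved by smooth gates, including sums and products, and by reciprocals of functions bounded below by $1/2$. It is also preserved by convex combinations, of any length, of uniformly slow functions.

**Lemma 4.5.** *Fix $M\ge1$ and a finite set $J\subseteq F$ closed under prefixes of reduced words, and put $\theta=n^{-M}$. Let $x$ be diffuse, and let the pattern $\theta$-fit all gates at $x$. Let $g\in J$ and let $\varphi$ be a signal.*

(a) *The function $\tilde\varphi(x\cdot_\tau g)$ is slow. With $\Delta=x\cdot_\tau g-x$, so are $Z(\Delta^\ell,y)/Z(x^\ell,y)$ and $U(\Delta^\ell,y)/Z(x^\ell,y)$, uniformly in $y\in Y$.*

(b) *If the pattern $\theta$-fits all gates preceding $\varphi$ at all states $x\cdot h$ with $h\in J$, then $\varphi(x\cdot g)-\tilde\varphi(x\cdot_1g)\lesssim\theta$.*

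(c) *If it $\theta$-fits all gates at all these states, then $\|x\cdot g-x\cdot_1g\|_x\lesssim\theta$.*

*Proof.* First consider runs from $x$ itself. Since $x$ is the state of a word, all attention weights are positive. By (P1)–(P3) and the fit at $x$, the smoothed and the ordinary runs agree up to $\lesssim\theta$. In particular, the smoothed runs of blocks from $x$ satisfy (4) with $2\varepsilon$.

The equation $S'=S\cdot_\tau v$ means that $S'-S=\tau\tilde\Phi_v(S)-\tau\tilde\Phi_o(S')$. Telescoping along a word $h\in J$ gives
$$
(x\cdot_\tau h)^\ell=x^\ell+\tau\sum_j\pm\,\mu(z_j(\tau)).\tag{6}
$$
The sum has boundedly many terms. Each $z_j(\tau)$ is a level-$\ell$ vector in the smoothed run of a block from some $x\cdot_\tau h'$ with $h'\in J$. The same formula, with $\tau=1$ and the corresponding vectors of ordinary runs, holds for $x\cdot h$.

(a) We show by induction on $\ell$ that all level-$\ell$ vectors in smoothed runs from the states $x\cdot_\tau h$, $h\in J$, are slow. At level $0$ they are constant. Suppose the claim holds at level $\ell$. These vectors stay within $\lesssim1/n$ of their values at $\tau=0$, so they stay in $Y$. If $y(\tau),z(\tau)\in Y$ are slow, then (3) and the chain rule show that
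$$
\kappa(y(\tau),z(\tau))\,/\,\kappa(y(0),z(0))\tag{7}
$$
is slow and equals $1+o(1)$.

Consider a head of layer $\ell+1$ at a position with vector $y(\tau)$. By (6), its denominator is a sum of three kinds of terms:

1. $\kappa(y(\tau),z)$, for the constant vectors $z$ summed in $x^\ell$;
2. $\kappa(y(\tau),y_j(\tau))$, for vectors of the current run;
3. boundedly many terms $\pm\tau\,\kappa(y(\tau),z_j(\tau))$.

Divide the denominator by its value at $\tau=0$, which is at least $Z(x^\ell,y(0))$. The first two kinds then form a convex combination of ratios (7). A term of the third kind becomes $c\tau$ times such a ratio, where $|c|\le2\varepsilon\lesssim1/n$ by diffuseness. The function $c\tau$ is slow. So the normalized denominator is slow and equals $1+o(1)$.

The same argument shows that the normalized numerator is slow. Hence the head output is slow, and so are all signals and output vectors of layer $\ell+1$. This completes the induction. The quotients involving $\Delta$ consist only of terms of the third kind, with constant $y$, so they are slow too.

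(b) Compare the ordinary runs from $x\cdot h$ with the smoothed runs from $x\cdot_1h$, for all $h\in J$ at once. At level $0$ they differ by $O(\rho)$. Suppose the level-$\ell$ vectors agree up to $\lesssim\theta$. By (6), corresponding heads are given by the same formula in these vectors. In the smoothed run, the terms of the third kind have total relative weight $o(1)$. So (P2) and (P3) apply, and the head outputs agree up to $\lesssim\theta$.

Now follow the network. A smooth gate multiplies the error by at most $n^{o(1)}$, a fitted ReLU gate adds at most $\theta$, and rounding adds $O(\rho)$. All gates needed to reach $\varphi$ are fitted, which proves (b).

(c) The same comparison now covers all levels. So each term of (6) contributes to the two versions of $Z$ and $U$ amounts that differ by $\lesssim\theta\,\kappa(y,z_j(1))\lesssim\theta\,Z(x^\ell,y)$. ∎

**Lemma 4.6.** *Let $x$ and the pattern be as in Lemma 4.5, and fix $g\in F$ and $k\ge1$.*

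(a) *If $g\in\gamma_k(F)$, then $\|x\cdot_1g-x\|_x\lesssim n^{-k}$.*

(b) *For every signal $\varphi$, the $k$-th forward difference of the sequence $j\mapsto\tilde\varphi(x\cdot_1g^j)$ is $\lesssim n^{-k}$ at each fixed $j\ge0$.*

*Proof.* By Taylor's theorem, a slow function that is $O(\tau^k)$ as $\tau\to0$ has value $\lesssim n^{-k}$ at $\tau=1$. By Lemma 4.5(a), it thus suffices to establish orders of vanishing at $\tau=0$. For this we hold $n$, $x$ and the pattern fixed.

No denominator vanishes in the smoothed runs from $x$. So $\tilde\varphi$ is smooth near $x$, and each map $(S,\tau)\mapsto S\cdot_\tau h$ is smooth near $(x,0)$. Let $F_i$ be the subgroup of those $h$ for which $S\cdot_\tau h=S+O(\tau^i)$ near $(x,0)$. Then $F_1=F$. For $h\in F_i$ and $h'\in F_j$, write $S\cdot_\tau h=S+\tau^ip(S,\tau)$ and $S\cdot_\tau h'=S+\tau^jq(S,\tau)$, with $p,q$ smooth. Then
$$
S\cdot_\tau hh'-S\cdot_\tau h'h=\tau^j\big(q(S\cdot_\tau h,\tau)-q(S,\tau)\big)-\tau^i\big(p(S\cdot_\tau h',\tau)-p(S,\tau)\big)=O(\tau^{i+j}).
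$$
Thus $[F_i,F_j]\subseteq F_{i+j}$, and so $\gamma_k(F)\subseteq F_k$. This proves (a).

For (b), consider the operator that sends a smooth function $\psi(S,\tau)$ to $\psi(S\cdot_\tau g,\tau)-\psi(S,\tau)$. It raises the order of vanishing in $\tau$ by at least one. Apply it $k$ times to $\tilde\varphi$, and evaluate at $S=x\cdot_\tau g^j$. ∎

### Step IV: Gates almost never switch

**Lemma 4.7.** *For every signal $\varphi$, every $g\in F$ and every integer $M\ge1$,*
$$
\Pr\big[\varphi(X)>n^{-M}\text{ and }\varphi(X\cdot g)<-n^{-M}\big]=o(1).
$$

*Proof.* We first record a consequence, to be used in the induction.

$(\ast)$ *Suppose the lemma holds for the inputs of some set of gates. Fix $M$ and a finite set $J\subseteq F$ containing $1$. With high probability, some pattern $n^{-M}$-fits these gates at all $X\cdot h$ with $h\in J$, and $n^{-M}$-fits all gates at $X$.*

Indeed, suppose that neither function fits a gate with input $\psi$ at all these states. Then $\psi(X\cdot h)>n^{-M}$ and $\psi(X\cdot h')<-n^{-M}$ for some $h,h'\in J$. This is the event of the lemma for $g=h^{-1}h'$, with $X\cdot h$ in place of $X$. By (5), it has probability $o(1)$. The remaining gates are assigned according to their signs at $X$. This proves $(\ast)$.

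We now prove the lemma by induction along the order of signals. Fix an integer $R>M$, and let $J$ consist of the prefixes of $g^0,\dots,g^R$. Apply $(\ast)$ to the gates preceding $\varphi$, with exponent $M+1$. With high probability, the pattern exists and $X$ is diffuse. In that case, Lemmas 4.5(b) and 4.6(b), with $k=M+1$, show that the sequence
$$
a_j=\varphi(X\cdot g^j)\qquad(0\le j\le R)
$$
has $(M+1)$-st differences $\lesssim n^{-M-1}$. Let $q$ be the polynomial of degree at most $M$ that interpolates $a_0,\dots,a_M$. Since $R$ is fixed, $a_j-q(j)\lesssim n^{-M-1}$ for all $j\le R$.

Call $j<R$ a *crossing* if $a_j>n^{-M}$ and $a_{j+1}<-n^{-M}$. For large $n$, a crossing forces $q(j)>0>q(j+1)$. So with high probability there are at most $M$ crossings. By (5), each $j$ is a crossing with probability $p_n+o(1)$, where $p_n$ is the probability in the lemma. Taking expectations gives $Rp_n\le M+o(1)$. Since $R$ was arbitrary, $p_n\to0$. ∎

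Now $(\ast)$ applies to all gates. Combining it, for $M=k$, with Lemmas 4.5(c) and 4.6(a) gives, with high probability,
$$
\|X\cdot g-X\|_X\lesssim n^{-k}\qquad\text{for each fixed }g\in\gamma_k(F).\tag{8}
$$

### Step V: Back to the group

Suppose that $T$ $\alpha$-separates $G$, and take $C$ large enough to cover the separating continuations. By Lemma 4.3(b) with $\delta=0$, two words in $W^{t-1}$ with the same state have the same value in $G$, once $n$ is large. The same holds for two words in $W^t$. So we may define $\pi(S(u))=\pi(u)$ on the support of $X$. Also write $\pi\colon F\to G$ for the homomorphism that sends each block to its value.

Suppose that $S=S(u)$ and $S\cdot v=S(u')$ both lie in the support of $X$. Then $S(uv)=S(u'o)$, so $\pi(S\cdot v)=\pi(S)\pi(v)$. Now fix $g\in F$. By (5), with high probability $X\cdot h$ lies in the support of $X$ for every prefix $h$ of $g$. Hence, with high probability,
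$$
\pi(X\cdot g)=\pi(X)\,\pi(g).\tag{9}
$$

*Proof of Proposition 4.1.* Take $W=\Sigma$, so that $\pi\colon F\to G$ is onto. The group $F$ acts by triangular maps, so every $g\in F^{(L)}$ acts trivially. By (9), $\pi(g)=1$. Thus $G^{(L)}=1$.

Next let $k>\alpha$ and $g\in\gamma_k(F)$, and suppose that $\pi(g)\ne1$. By (8) and (9), for all large $n$ there are $u,u'\in\Sigma^{t-1}$ with $\pi(u)\ne\pi(u')$ and $\|S(u')-S(u)\|_{S(u)}\lesssim n^{-k}$. By Lemma 4.3(b), their outputs differ by at most $n^{-k+o(1)}$ on every admissible continuation. Separation requires a difference of at least $\eta n^{-\alpha}$, a contradiction. Thus $\gamma_k(G)=\pi(\gamma_k(F))=1$. ∎

*Proof of Proposition 4.2.* Let the margin be $\Omega(n^{-\alpha})$, and fix an integer $M>\max(\alpha,0)$. Suppose that a word $v$ has a value of finite order $q>1$, and take $W=\{v,\mathtt e^{|v|}\}$. The number of copies of $v$ among the first $t-1$ blocks is binomially distributed, so $\Pr[\pi(X)=1]\to1/q$. By (9), with probability $1/q-o(1)$ the state $X$ belongs to a member of $\mathrm{WP}(G)$ and $X\cdot v$ to a nonmember. By Lemma 4.3(a), the score signal then exceeds $n^{-M}$ at $X$ and is below $-n^{-M}$ at $X\cdot v$. This contradicts Lemma 4.7. ∎

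## 5 Applications

### 5.1 Depth and precision cannot be exchanged

**Corollary 5.1.** *Let $L\ge1$ and $c\ge2$.*

1. *The word problem of $\mathrm{UT}_{2^L+1}(\mathbb Z)$ is recognized with inverse-polynomial margin by a transformer with $L+1$ layers, but by none with $L$ layers.*
2. *Some language is recognized with margin $\Omega(n^{-c})$ by a two-layer transformer, but with margin $\Omega(n^{-\alpha})$, $\alpha<c$, by no transformer of any depth.*

*Proof.* The group in (1) has derived length $L+1$. For (2), take the word problem of $\mathbb Z^c\rtimes\mathbb Z$, where the generator acts by a single unipotent Jordan block. This group is torsion-free, of class $c$ and derived length $2$. Apply Theorem 1.1. ∎

### 5.2 Polynomial C-RASP and chain of thought

A *term* is an integer-valued function of a word and a position $i$. Terms are built from integer constants, letter indicators $[w_i=a]$ and periodic indicators $[i\equiv r\bmod q]$. The operations are sums, products, ReLU, and prefix sums $f\mapsto\sum_{j\le i}f(j)$.

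Since $[f>0]=\mathrm{ReLU}(f)-\mathrm{ReLU}(f-1)$, terms express comparisons and Boolean operations. They therefore include C-RASP (Yang & Chiang, 2024) extended with polynomial inequalities, nested arbitrarily. Sälzer et al. (2026) asked whether softmax transformers capture this extension. With gating and our positional encoding, they do.

**Proposition 5.2.** *For every finite set of terms, there are an integer $k$ and a transformer with gated ReLU networks that computes $f(i)/i^k$ for each of these terms $f$, at every position $i$. Its positional encoding consists of $1/i$, $\log i$ and the periodic indicators that occur.*

*Proof.* Use induction on terms, adding layers as needed. Multiplying by $1/i$ brings any two terms to a common exponent. The networks then handle sums, products and ReLU, and Lemma 3.1 handles prefix sums. ∎

*Proof of Theorem 1.2.* Suppose that a transformer decides $\mathrm{WP}(G)$ as stated, and let $u,u'\in\Sigma^m$ have different values. The chains generated from $u\bar u{\dashv}$ and $u'\bar u{\dashv}$ end with different answers. Let $z$ be $\bar u{\dashv}$ followed by their longest common prefix. The transformer chooses different letters after $uz$ and $u'z$, each with an inverse-polynomial lead. So it $\alpha$-separates $G$ for some $\alpha$, and $G$ is nilpotent by Proposition 4.1.

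Conversely, let $G$ be nilpotent. We use three standard facts (see Segal, 1983). The group $G$ is residually finite. Its torsion elements form a finite normal subgroup. The quotient by this subgroup embeds in some $\mathrm{UT}_d(\mathbb Z)$. So $G$ embeds in the product of $\mathrm{UT}_d(\mathbb Z)$ and a finite nilpotent group. The latter is a product of $p$-groups, each of which embeds in a unitriangular group over $\mathbb F_p$.

Lift the matrices over $\mathbb F_p$ to nonnegative integer unitriangular matrices. Membership in $\mathrm{WP}(G)$ then says that certain entries of products of integer unitriangular matrices are zero, and that certain nonnegative entries are divisible by given primes.

These entries are terms. Indeed, let $M(i)=M_{w_1}\cdots M_{w_i}$, where letters outside $\Sigma$ have the identity matrix. Then
$$
M(i)=I+\sum_{j\le i}M(j)\,(I-M_{w_j}^{-1}).
$$
The last factor is strictly upper triangular, so this defines each column from the earlier ones.

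Let $N$ be the term that counts letters other than a new pause letter. After the input, $N=|w|+1$. The transformer emits pauses until position $(N+1)^K$, for a large constant $K$. A nonnegative entry $f$ stays constant during the pauses and is polynomially bounded in $N$. It is divisible by $p$ if and only if some pause position $j$ satisfies $j=f+pN$ and $j\equiv0\bmod p$. The number of such positions is a term. Hence the indicators of the correct next letter are terms, and Proposition 5.2 computes them with an inverse-polynomial lead. ∎

### 5.3 Comparison with unmasked transformers

*Proof of Theorem 1.3.* Suppose that $a,b\in\Sigma$ do not commute. For $x,y\in\{0,1\}^n$, consider the word
$$
\prod_{j\le n}a^{x_j}b^{y_j}a^{-x_j}b^{-y_j},
$$
where zeroth powers are written as $\mathtt e$. Its value is trivial if $x$ and $y$ are disjoint, and nontrivial if they meet in exactly one position. Two parties who hold $x$ and $y$ need $\Omega(n)$ bits of communication to distinguish these cases (Razborov, 1992).

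Now suppose that an unmasked transformer recognizes $\mathrm{WP}(G)$ with inverse-polynomial margin. Round it and replace $\exp$ by $P$, as in Step I. The proof of Lemma 4.3(a) does not use the mask, so the answers are unchanged for large $n$. For each level in turn, each party sends the sum of $\mu(y_i^\ell)$ over its own positions, with the end marker assigned to the first party. Both can then compute their vectors of the next level. The protocol uses $n^{o(1)}$ bits, a contradiction.

Conversely, let $G$ be abelian. Then $\mathrm{WP}(G)$ is a Boolean combination of integer linear equations in the letter counts and congruences $|w|_a\equiv r\bmod q$. Put $N=|w|+1$. Uniform attention gives every position the values $|w|_a/N$ and, from the end marker, $1/N$. Using $1/j$ and a periodic indicator, position $j$ computes
$$
[j\equiv r+1\bmod q]\cdot\mathrm{ReLU}\big(1-\big||w|_a+1-j\big|\big)\,/\,(jN).
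$$
A head with logits $\log j$, followed by multiplication by $(1+1/N)/2$, returns $[\,|w|_a\equiv r\bmod q\,]/N^3$. Every integer we need is now available, divided by a power of $N$. A gated ReLU network evaluates the Boolean combination with inverse-polynomial margin. ∎

## 6 Concluding Remarks

**Related Work.** Our starting point is the nonlinear counting of Sälzer et al. (2026). Proposition 3.3 is a masked version of their multiplication by repeated averaging.

The link between depth and derived length is known for state-space models. Shakerinava et al. (2026) established it for diagonal models at finite precision, and Heo et al. (2026) gave a Lie-algebraic version. Proposition 3.2 uses the same classical decomposition into abelian extensions. Sarkar et al. (2026) observe that readouts from truncated path signatures can track only nilpotent groups. There, nilpotency is built into the features. Proposition 4.1 derives it from the margin of an arbitrary softmax transformer in our class.

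Modular counting has been excluded for C-RASP (Huang et al., 2025; Yang et al., 2026) and for finite-precision transformers without positional encodings (Nowak et al., 2026). Depth separations are known at fixed precision (Yang et al., 2025) and for decoders of subpolynomial size and precision (Chen et al., 2024). Hahn (2020) showed that one letter changes the output of a bounded softmax transformer by $O(1/n)$. Estimate (8) can be read as an analogue for commutators of every order. Some growth restriction on encodings is needed: with polynomially large ones, causal softmax transformers recognize PARITY (Kozachinskiy et al., 2026). The congruence test in Section 5.3 adapts the construction of Chiang & Cholak (2022).

Section 4 borrows four general ideas. Approximating the attention kernel by a polynomial is as in Alman & Song (2023). Deriving almost-invariance from small entropy increments comes from random walks on groups (Kaimanovich & Vershik, 1983). The contraction of commutators near the identity underlies the Zassenhaus lemma (Raghunathan, 1972, Chapter VIII). Counting the sign changes of a polynomial along a measure-preserving orbit is the method of Kane (2011).

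**Future Work.** Our constructions use a logarithmic positional encoding. We do not know which torsion-free nilpotent groups can be tracked with no encoding, or with rotary encodings alone. The first open case is the Heisenberg group. Our results also concern expressivity only. It would be interesting to know whether training finds the layer-by-layer decomposition of Proposition 3.2.
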